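# Random Scales Remove the Generative Exponent Barrier for Multi-Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-index model is a function on $\mathbb R^d$ that depends on only $k$ linear forms. Under Gaussian inputs, statistical query and low-degree algorithms pay $d^{\Omega(k^\star)}$ to learn such a model, and the generative exponent $k^\star$ is unbounded over Lipschitz links. We determine when this barrier persists for the rotationally invariant inputs $x=\lambda g$, where $g$ is Gaussian and $\lambda$ is a random scale in a compact subinterval of $(0,\infty)$. It persists if and only if the law of $\lambda$ has finite support.

When the support is infinite, a spectral algorithm learns every bounded $L$-Lipschitz $k$-index model with additive noise from $O(d)$ samples in time $O(d^3)$. If $\lambda$ is uniform on any fixed interval, the hidden factor is $\exp(\mathrm{poly}(kL/\epsilon))$. For statistical query algorithms, an exponential dependence on $L$ is necessary once $k\ge2$. For $k=1$ and scales that reach down to zero, we give fully polynomial algorithms, one of which allows an arbitrary distribution of input directions.

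## 1 Introduction

Multi-index models are a standard setting for studying how a learner finds low-dimensional structure in high-dimensional data. The label is a noisy value of $f(Ux)$, where both the matrix $U\in\mathbb R^{k\times d}$ and the *link* $f$ are unknown. For a Lipschitz link, fixed $k$ and fixed accuracy, $O(d)$ samples suffice statistically. The difficulty is computational.

For standard Gaussian inputs this difficulty is well understood. Damian, Pillaud-Vivien, Lee and Bruna [DPLB24] attach to each single-index model a *generative exponent* $k^\star$. They show that statistical query (SQ) and low-degree algorithms need about $d^{k^\star/2}$ samples, and they construct smooth links with arbitrarily large $k^\star$. The theory has been extended to several indices [DLB25, DIKR25]. So for these algorithms no fixed polynomial in $d$ covers all Lipschitz links. Known algorithms with a fixed polynomial cost use further structure in the link: it is a polynomial [CM20], a ReLU network [CKM21, DLB25], or positively homogeneous [DIKR25].

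How much of this picture is specific to the Gaussian has been asked repeatedly [ZPB23, BH25], and rotationally invariant inputs are the first test case. For such inputs, [JKMS25] and [LM26] express the cost of a given model through its spherical harmonic coefficients. To our knowledge, the worst case over links has remained open.

**Question:** *For which rotationally invariant input distributions can all Lipschitz multi-index models be learned at a cost that is a fixed polynomial in the dimension?*

### 1.1 Our Results

We study Gaussian scale mixtures. By Schoenberg's theorem, these are the rotationally invariant laws that extend consistently to every dimension.

- **Input:** $x=\lambda g$, where $g\sim N(0,I_d)$ and $\lambda\sim\nu$ are independent, $\lambda>0$ and $\mathbb E\lambda^2\le1$.
- **Target:** $F(x)=f(Ux)$, where $UU^\top=I_k$ and $f:\mathbb R^k\to[-1,1]$ is $L$-Lipschitz, $L\ge1$.
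- **Label:** $y=F(x)+\xi$, where $\xi$ is independent of $(\lambda,g)$, $\mathbb E\xi=0$ and $\mathbb E\xi^4\le1$.

The learner sees independent copies of $(x,y)$ and does not know $f$, $U$ or the law of $\xi$. It *learns to error* $\epsilon\in(0,1/2]$ if, with probability at least $0.9$, it returns $\hat F$ with $\mathbb E(\hat F(x)-F(x))^2\le\epsilon$. Time is measured in arithmetic operations, with a symmetric eigendecomposition costing $O(d^3)$.

**Definition 1.** Let $\delta\le1/2$ and $A\ge2$. The law $\nu$ is *$(m,\delta,A)$-spread* if there are sets $I_1,\dots,I_m\subseteq[1/A,A]$, each of mass at least $\delta$, such that $|\log\lambda-\log\lambda'|\ge\delta$ whenever $\lambda$ and $\lambda'$ lie in different sets.

**Theorem 2 (Linearly many samples for every link).** *There are absolute constants $c_1,c_2$ such that the following holds. Let $Q=kLA/\epsilon$, and let $\nu$ be $(m,\delta,A)$-spread with $m\ge Q^{c_1}$. Then every target can be learned to error $\epsilon$ from $Cd$ samples in time $Cd^3$, where $C=\delta^{-Q^{c_2}}$.*

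For example, the uniform law on $[1-\rho,1]$ with $\rho\le1/2$ is $(m,\rho/2m,2)$-spread for every $m$. A one percent fluctuation of the scale therefore gives $\exp(\mathrm{poly}(kL/\epsilon))\cdot d$ samples. For fixed $k,L,\epsilon$, a fluctuation of size $d^{-o(1)}$ still gives $d^{1+o(1)}$.

The next result shows that many scales are needed, and so is the exponential factor. An SQ learner accesses the data by asking for expectations of $[-1,1]$-valued functions, which it receives up to an additive *tolerance*.

**Theorem 3 (Lower bounds).** *Let $\xi\sim N(0,1/2)$ and let $d$ be sufficiently large.*

1. *Suppose $\nu$ has finite support. For every integer $K\ge1$ there are a Lipschitz link $f:\mathbb R\to[0,1]$ and an $\epsilon>0$, both independent of $d$, such that learning to error $\epsilon$ with tolerance $d^{-K}$ requires $e^{\Omega(\sqrt d)}$ queries.*
2. *For every $\nu$ there is an $\epsilon>0$ such that, for $k=2$ and every $L\ge2$, learning to error $\epsilon$ with tolerance $C_0e^{-L/2}$ requires $e^{\Omega(d)-L}$ queries. Here $C_0$ is an absolute constant.*

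**Corollary 4 (Dichotomy).** *Let $\nu$ be supported in a compact subinterval of $(0,\infty)$. The following are equivalent.*

- *There is an SQ learner for all targets whose number of queries and inverse tolerance are at most $C(\nu,k,L,\epsilon)\,d^{c}$, with $c$ independent of $k,L,\epsilon$.*
- *The support of $\nu$ is infinite.*

For a single index, the exponential factor disappears if the scale reaches zero.

**Theorem 5 (Fully polynomial algorithms).** *Let $k=1$.*

1. *Suppose $\nu$ has a density $p$ with $p(\lambda)\ge\kappa\min(\lambda,1)\,\nu([\lambda,\infty))$ for some $\kappa\in(0,1]$. Then $\mathrm{poly}(L/(\kappa\epsilon))\,d$ samples and $\mathrm{poly}(L/(\kappa\epsilon))\,d^3$ time suffice.*
2. *Suppose instead that $x=t\theta$, where $\theta$ has an arbitrary unknown law on the unit sphere and $t$ is independent and uniform on $[-1,1]$. If $\xi=0$, then $\mathrm{poly}(L/\epsilon)$ samples and $\mathrm{poly}(d,L/\epsilon)$ time suffice.*

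The first part covers half-normal scales, uniform scales on $[0,1]$, and the symmetric multivariate Laplace law. Under Gaussian inputs, by contrast, learning a noisy cosine link in time $\mathrm{poly}(d,L)$ is as hard as worst-case lattice problems [SZB21]. The second part should be compared with the Isotron algorithms [KS09, KKKS11], which allow arbitrary inputs but need a monotone link.

**Comparison to harmonic characterizations.** Our algorithm finds one direction at a time from label-weighted second moments, conditioning on the directions already found. This template is known [Li92, CM20, CKM21, DIKZ25, DLB25], and [JKMS25, LM26] also condition on the norm of the input. The new ingredient is structural: with enough scales, second moments never stall. We bound their size from below uniformly over Lipschitz links, using only the label statistics $y$ and $y^2$.

**Comparison to smoothed analysis.** A random shift of the input distribution makes a fixed single-index target easy with high probability over the shift [CMM25]. In our setting the distribution is fixed first, and the guarantee holds for every target. The closest analogues are Boolean. Arpe and Mossel [AM08] learn juntas from several biased product distributions, and Kalai, Samorodnitsky and Teng [KST09] learn decision trees of logarithmic depth from a mixture of biases.

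**Scope.** The upper bounds do not cover agnostic labels, or noise whose variance depends on the input. The lower bounds are for SQ algorithms.

### 1.2 Technical Overview

**A nonnegative function pinned at the origin.** Suppose we have found a subspace $V$ of the relevant directions, and let $W$ be the part still missing. For $z\in V$ and a standard Gaussian $g$ on $W$, consider
$$H_z(t)=\mathbb E_g\big(F(z+e^tg)-F(z)\big)^2 .$$
By continuity of $F$, this tends to $0$ as $t\to-\infty$. If $V$ does not yet explain the label, then $H_z$ is large for some $z$ and $t$, so it is not constant. Its derivative is a correlation between a quadratic function of the label and $|g|^2-\dim W$, and second moments can detect this.

The step of averaging a function that vanishes at the origin over the Gaussian factor, to obtain a nonconstant function of the scale, appears in the low-degree lower bound of Jia and Vijayaraghavan [JV26], where it is applied to polynomials. Reading a derivative in the mixing parameter as a low-order correlation parallels the use of Russo's formula in [AM08].

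**Moving the signal to an available scale.** The derivative might be large only at scales that $\nu$ never produces. However, $H_z'$ is analytic and bounded in a strip. An interpolation inequality shows that it cannot be tiny at $\mathrm{poly}(Q)$ separated scales at once.

**Hard links.** With finitely many scales, hiding the first $K$ moments imposes finitely many linear conditions on each level set of the link. We satisfy them by growing the level sets out of a suitable finite set of points.

## 2 Preliminaries

### 2.1 Splitting the Input along a Subspace

We write $P_V$ for the orthogonal projection onto $V$, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Let $\mathcal U$ be the row space of $U$. For a subspace $V\subsetneq\mathcal U$ of dimension $j$, put $W=\mathcal U\cap V^\perp$, $w=k-j$ and $n=d-j$. Decompose
$$x=z+s\theta,\qquad z=P_Vx,\qquad s=|P_{V^\perp}x|/\sqrt n .$$
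Then $\theta$ is uniform on the sphere of radius $\sqrt n$ in $V^\perp$, and it is independent of $(\lambda,z,s)$. We use the following standard facts.

- $\mathbb E\,\theta\theta^\top=P_{V^\perp}$.
- For a unit vector $v\in V^\perp$, we have $\mathbb E\langle v,\theta\rangle^4\le3$, and $\langle v,\theta\rangle^2-1$ has subexponential norm $O(1)$.
- $\mathbb E|z|^2\le j$, $\mathbb Es^2\le1$ and $\mathbb E(s/\lambda)^4\le3$.

### 2.2 The Scale Profile

For $z\in V$ and $v\in W$, let $h_z(v)=(F(z+v)-F(z))^2$. Let $H_z(t)=\mathbb E\,h_z(e^tg)$, with $g$ standard Gaussian on $W$. The *residual* and the *drift* of $V$ are
$$\Delta(V)=\mathbb E\big(F(x)-F(P_Vx)\big)^2=\mathbb E\,H_z(\log\lambda),\qquad D(V)=\mathbb E\,|H_z'(\log\lambda)| .$$

**Lemma 6.** *For real $t$, we have $0\le H_z(t)\le\min(4,\,kL^2e^{2t})$ and*
$$H_z'(t)=\mathbb E\big[h_z(e^tg)(|g|^2-w)\big].$$
*Moreover, $H_z'$ extends analytically to the strip $|\mathrm{Im}\,t|<\pi/8$, where $|H_z'|\le2^{k+5}$.*

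*Proof.* The first bound follows from $0\le h_z(v)\le\min(4,L^2|v|^2)$. Next write
$$H_z(t)=(2\pi)^{-w/2}\int_W h_z(v)\exp\big(-wt-e^{-2t}|v|^2/2\big)\,dv .$$
Differentiating gives the formula for $H_z'$. The integral is analytic for $|\mathrm{Im}\,t|<\pi/4$, and its modulus is at most $4\cos(2\,\mathrm{Im}\,t)^{-w/2}$. This is at most $4\cdot2^{k/2}$ for $|\mathrm{Im}\,t|\le\pi/6$. Cauchy's estimate on discs of radius $\pi/24$ gives the last claim. ∎

### 2.3 Regression in Low Dimension

**Lemma 7.** *Let $z$ be a known function of $x$ with at most $3k$ coordinates and $\mathbb E|z|^2\le3k$. Suppose $\mathbb E(F(x)-G(z))^2\le4\epsilon'$ for some $L$-Lipschitz $G$ with values in $[-1,1]$, where $\epsilon'\le1/2$. Then $(kL/\epsilon')^{O(k)}$ samples give a hypothesis of error at most $20\epsilon'$ with probability $0.99$.*

*Proof.* Take the cubes of a grid of side $\sqrt{\epsilon'/(3k)}/L$ that meet the ball of radius $\sqrt{3k/\epsilon'}$. There are $J'=(kL/\epsilon')^{O(k)}$ of them. Predict the average label in each cube, and predict $0$ in empty cubes and outside the cubes.

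By Markov's inequality and the Lipschitz bound, $G(z)$ is within $\sqrt{2\epsilon'}$ in $L^2$ of the span of the cube indicators. So the projection $\bar F$ of $F$ onto this span satisfies $\|F-\bar F\|_2^2\le12\epsilon'$.

Suppose a cube $B$ receives $N_B$ of the $N$ samples. Its contribution to the expectation of $\|\hat F-\bar F\|_2^2$ is at most $\Pr[B]\cdot\mathbb E[4/(N_B+1)]\le4/N$. Taking $N\ge400J'/\epsilon'$ and applying Markov's inequality finishes the proof. ∎

## 3 A Large Residual Forces a Large Drift

This section proves the structural statement behind Theorem 2.

**Theorem 8.** *Let $Q=kLA/\epsilon$, and let $\nu$ be $(m,\delta,A)$-spread with $m=\lceil Q^{c}\rceil$ for a sufficiently large absolute constant $c$. If $\Delta(V)\ge\epsilon$, then $D(V)\ge\delta^{Q^{O(1)}}$.*

We first locate one scale at which $H_z'$ is large. The following interpolation inequality, proved by the classical Blaschke product argument, transfers this to the scales that $\nu$ produces.

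**Lemma 9.** *Let $\Phi$ be analytic with $|\Phi|\le M$ on the strip $|\mathrm{Im}\,t|<\pi/8$. Let $t_0,t_1,\dots,t_m$ lie in a real interval of length $T$, and let $t_1,\dots,t_m$ be pairwise at distance at least $\delta$, where $\delta\le1/2$. Then*
$$|\Phi(t_0)|\le M\exp(-me^{-4T})+\delta^{-m}\sum_{i=1}^m|\Phi(t_i)| .$$

*Proof.* We may assume that $t_0\ne t_i$ for all $i\ge1$. The map $t\mapsto\tanh(2(t-t_0))$ takes the strip conformally onto the unit disc. It sends $t_0$ to $0$ and $t_i$ to a real point $a_i$ with
$$|a_i|\le\tanh 2T\le\exp(-e^{-4T}).$$
Let $G$ be the function $\Phi$ transported to the disc, and let $B(\zeta)=\prod_i\frac{\zeta-a_i}{1-a_i\zeta}$. Then $|B|=1$ on the unit circle. Apply the residue theorem to $G(\zeta)/(\zeta B(\zeta))$ on circles of radius tending to $1$. This gives
$$\Big|\frac{G(0)}{B(0)}+\sum_i\frac{G(a_i)}{a_iB'(a_i)}\Big|\le M .$$
We have $|B(0)|=\prod_i|a_i|\le\exp(-me^{-4T})$ and $|B(0)|/|a_i|\le1$. By the subtraction formula for $\tanh$,
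$$|B'(a_i)|=\frac1{1-a_i^2}\prod_{l\ne i}\tanh(2|t_i-t_l|)\ge\delta^m .$$
Multiplying the residue inequality by $|B(0)|$ proves the lemma. ∎

*Proof of Theorem 8.* Let $R=\sqrt{8k/\epsilon}$. Since $\mathbb E(|z|^2+\lambda^2)\le k$, the event $|z|^2+\lambda^2>R^2$ has probability at most $\epsilon/8$. It therefore contributes at most $\epsilon/2$ to $\Delta(V)$. Hence there are $z_0$ and $\lambda_0$ with $|z_0|\le R$, $\lambda_0\le R$ and $H_{z_0}(\log\lambda_0)\ge\epsilon/2$.

The map $z\mapsto h_z(v)$ is $8L$-Lipschitz. So $H_z(\log\lambda_0)\ge\epsilon/4$ for every $z$ in the cube $Z\subseteq V$ of side $\epsilon/(32L\sqrt k)$ centered at $z_0$.

Fix $z\in Z$, and define $t_-$ by $kL^2e^{2t_-}=\epsilon/8$. By Lemma 6, $H_z(t_-)\le\epsilon/8$ and $t_-<\log\lambda_0$. The intervals $[t_-,\log R]$ and $[-\log A,\log A]$ lie in a common interval of length
$$T=|t_-|+\log R+2\log A=O(\log Q).$$
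By the mean value theorem, some $t_0\in[t_-,\log\lambda_0]$ has $H_z'(t_0)\ge\epsilon/(8T)$.

Since $e^{4T}=Q^{O(1)}$, we can choose $c$ so that $2^{k+5}\exp(-me^{-4T})\le\epsilon/(16T)$. Lemmas 6 and 9 then give
$$\sum_{i=1}^m|H_z'(\log\lambda_i)|\ge\frac{\delta^m\epsilon}{16T}\qquad\text{for all }\lambda_1\in I_1,\dots,\lambda_m\in I_m .$$
Draw each $\lambda_i$ from $\nu$ conditioned on $I_i$ and average. As $\nu(I_i)\ge\delta$, we obtain
$$\int_{[1/A,A]}|H_z'(\log\lambda)|\,d\nu(\lambda)\ge\frac{\delta^{m+1}\epsilon}{16T}.\tag{1}$$

If $V=\{0\}$, this is the theorem. Otherwise we integrate (1) over $Z$, whose volume is at least $(\epsilon/(32L\sqrt k))^k$. Given any $\lambda\in[1/A,A]$, the density of $z$ on $Z$ is at least $(2\pi A^2)^{-k/2}e^{-A^2(R+1)^2/2}$. Both factors are at least $\exp(-Q^{O(1)})$, so $D(V)\ge\delta^{Q^{O(1)}}$. ∎

When all small scales are present and $k=1$, no interpolation is needed.

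**Lemma 10.** *Under the assumptions of Theorem 5(1), if $\Delta(\{0\})\ge\epsilon$, then $D(\{0\})\ge\kappa\epsilon^2/(4L^2)$.*

*Proof.* Let $\lambda_1=\sqrt{\epsilon/2}/L\le1$. By Lemma 6, $H_0(\log\lambda)\le\epsilon/2$ for $\lambda\le\lambda_1$. Integrating $H_0'$ above this scale and using Fubini's theorem,
$$\epsilon\le\mathbb E\,H_0(\log\lambda)\le\frac\epsilon2+\int_{\lambda_1}^\infty|H_0'(\log r)|\,\nu([r,\infty))\,\frac{dr}r\le\frac\epsilon2+\frac{D(\{0\})}{\kappa\lambda_1^2}.$$
Rearranging gives the claim. ∎

## 4 Iterative Spectral Algorithm

We now turn a lower bound on the drift into an algorithm.

**Theorem 11.** *Let $\epsilon'=\epsilon/20$ and $\gamma\in(0,1/2]$. Suppose that, for every target and every $V\subsetneq\mathcal U$, $\Delta(V)\ge\epsilon'$ implies $D(V)\ge\gamma$. Then every target can be learned to error $\epsilon$ from $Cd$ samples in time $Cd^3$, where $C=(kL/(\gamma\epsilon))^{O(k^2)}$.*

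If $d<3k$, this follows from Lemma 7 with $z=x$. We therefore assume $d\ge3k$.

### 4.1 From Drift to a Large Eigenvalue

Set
$$\sigma=\frac\gamma{6k},\qquad \zeta=\frac{\sigma}{56L\sqrt k},\qquad R=\frac{4\sqrt k}\sigma,\qquad J=\Big(\frac{2R}\zeta+2\Big)^k,\qquad \tau=\frac{\sigma^3}{128J}.$$
Both $J$ and $1/\tau$ are $(kL/\gamma)^{O(k)}$. View $(z,s)$ as a point of $\mathbb R^{j+1}$. Let $\mathcal B$ be the set of cubes in a grid of side $\zeta$ that meet the ball of radius $R$, so that $|\mathcal B|\le J$. For $p\in\{1,2\}$ and $B\in\mathcal B$, define
$$M_{p,B}=\mathbb E\big[F(x)^p\,\mathbf 1_B(z,s)\,(\theta\theta^\top-P_{V^\perp})\big].$$

Replacing $F(x)^p$ by $y^p$ does not change this matrix. Indeed, $\mathbb E[y^p\mid x]-F(x)^p$ is a constant, and $\mathbb E[\mathbf 1_B(z,s)(\theta\theta^\top-P_{V^\perp})]=0$.

**Lemma 12.**

1. *If $D(V)\ge\gamma$, then $\|M_{p,B}\|\ge2\tau$ for some $p$ and $B$.*
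2. *Each $M=M_{p,B}$ has the form $P_WMP_W+cP_{\mathcal U^\perp}$ with $|c|\le\|M\|/2$.*

*Proof.* For the first part, let
$$\Lambda=\frac{P_W}w-\frac{P_{\mathcal U^\perp}}{d-k},\qquad q(v)=v^\top\Lambda v,\qquad S_p(z,s)=\mathbb E_\theta\big[F(z+s\theta)^pq(\theta)\big].$$
The matrix $\Lambda$ has trace $0$ and nuclear norm $2$. Hence $\mathbb Eq(\theta)=0$, $\|q(\theta)\|_2\le2\sqrt3$ and $|S_p|\le2$.

We compute $\mathbb E[h_z(P_Wx)\,q(g)\mid\lambda,z]$ in two ways. First, $|P_{\mathcal U^\perp}g|^2/(d-k)$ has mean $1$ and is independent of $(\lambda,z,P_Wg)$. By Lemma 6, the expectation equals $H_z'(\log\lambda)/w$. Second, $q(g)=(s/\lambda)^2q(\theta)$. Expanding the square in $h_z$ and averaging over $\theta$ gives
$$\frac{H_z'(\log\lambda)}w=\mathbb E\Big[\frac{s^2}{\lambda^2}\big(S_2(z,s)-2F(z)S_1(z,s)\big)\;\Big|\;\lambda,z\Big].$$
By Cauchy–Schwarz, $\gamma/k\le\sqrt3\,(\|S_2\|_2+2\|S_1\|_2)$. So $\|S_p\|_2\ge\sigma$ for some $p$.

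Since $|S_p|\le2$, the event $|S_p|\ge\sigma/2$ has probability at least $3\sigma^2/16$. The event $|(z,s)|>R$ has probability at most $\sigma^2/16$. Therefore some $B\in\mathcal B$ has probability at least $\sigma^2/(8J)$ and contains a point with $|S_p|\ge\sigma/2$.

For two points of $B$,
$$|F(z+s\theta)^p-F(z'+s'\theta)^p|\le2L\zeta\big(\sqrt k+|P_W\theta|\big).$$
Thus $S_p$ varies by at most $14L\sqrt k\,\zeta=\sigma/4$ on $B$. It has constant sign there, and modulus at least $\sigma/4$. Consequently
$$2\|M_{p,B}\|\ge|\mathrm{tr}(\Lambda M_{p,B})|=|\mathbb E[S_p\mathbf 1_B]|\ge\frac{\sigma^3}{32J}=4\tau .$$

For the second part, $M$ vanishes on $V$ and commutes with every orthogonal map that fixes $\mathcal U$ pointwise. This gives the stated form. Also $\mathrm{tr}\,M=0$, because $|\theta|^2=n$. Hence $|c|(d-k)\le k\|M\|$, and the bound follows from $d\ge3k$. ∎

### 4.2 The Algorithm and Its Analysis

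Let $\eta_j=(30L/\tau)^j\eta_0$, where $\eta_0$ is chosen so that $5L\eta_k=\tau\epsilon'/8$. For a large absolute constant $C_1$, let
$$b=C_1/\eta_0^2,\qquad N=\big\lceil C_1(b/\eta_0)^2\big(d+\log(kJ)\big)\big\rceil .$$
We write $[\,\cdot\,]_b$ for clipping to $[-b,b]$.

> **Iterative Spectral Algorithm**
>
> **Input:** Independent samples $(x,y)$ and parameters $k,L,\epsilon,\gamma$.
> **Output:** A hypothesis $\hat F$.
>
> 1. Set $V=\{0\}$.
> 2. While $\dim V<k$:
>    - (i) Draw $N$ fresh samples and decompose each input as $z+s\theta$ along $V$.
>    - (ii) For $p\in\{1,2\}$ and $B\in\mathcal B$, let $\hat M_{p,B}$ be the sample mean of $[y^p]_b\,\mathbf 1_B(z,s)(\theta\theta^\top-P_{V^\perp})$.
>    - (iii) If all these matrices have norm at most $\tau$, go to Step 3. Otherwise take one with norm above $\tau$, and add to $V$ a unit eigenvector whose eigenvalue has the largest modulus.
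> 3. Regress $y$ on $P_Vx$ as in Lemma 7.

The computed subspace does not lie exactly inside $\mathcal U$. We handle this by moving the target slightly in each round, so that Lemma 12 applies exactly.

*Proof of Theorem 11.* Let $V_j$ be the subspace after $j$ additions. We maintain a $k\times d$ matrix $U_j$ with orthonormal rows such that

- its row space $\mathcal U_j$ contains $V_j$, and
- $\|U_j-U\|_{\mathrm{Fr}}\le\eta_j$ in Frobenius norm.

Initially $U_0=U$. The function $F_j(x)=f(U_jx)$ is itself a valid target, and $\|F_j-F\|_2\le L\eta_j$. Let $M_{p,B}$ denote the matrices of $F_j$ and $V_j$.

**Estimation error.** The difference $\hat M_{p,B}-M_{p,B}$ has three sources.

- Replacing $F$ by $F_j$ costs at most $2\sqrt2\,\|F-F_j\|_2\le3L\eta_j$, by Cauchy–Schwarz.
- Since $\mathbb Ey^{2p}\le16$, we have $\|y^p-[y^p]_b\|_{4/3}\le8b^{-1/2}$. By Hölder's inequality, clipping costs $O(b^{-1/2})\le\eta_0$.
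- For a fixed unit vector $v\in V_j^\perp$, each summand of $v^\top\hat M_{p,B}v$ has subexponential norm $O(b)$. Bernstein's inequality and a $1/4$-net of size $9^d$ bound the sampling error by $\eta_0$, except with probability $1/(40kJ)$.

So with probability $0.95$, in every round and for all $p$ and $B$,
$$\|\hat M_{p,B}-M_{p,B}\|\le e_j:=5L\eta_j\le\tau/8 .$$

**Adding a direction.** Suppose the algorithm adds $v$, where $\hat Mv=\mu v$ and $|\mu|=\|\hat M\|>\tau$. Then $v\perp V_j$. Let $M$ be the corresponding exact matrix, and let $c$ be as in Lemma 12(2). We have
$$(\mu-c)P_{\mathcal U_j^\perp}v=P_{\mathcal U_j^\perp}(\hat M-M)v,\qquad|\mu-c|\ge|\mu|-\frac{|\mu|+e_j}2\ge\frac\tau4 .$$
Hence $|P_{\mathcal U_j^\perp}v|\le4e_j/\tau\le1/2$.

Let $v'$ be the unit vector along $P_{\mathcal U_j}v$. Then $v'\perp V_j$ and $|v-v'|\le4\sqrt2\,e_j/\tau$. Set
$$U_{j+1}=U_j+(U_jv')(v-v')^\top .$$
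Since $v$ is orthogonal to $\mathcal U_j\cap(v')^\perp$, this matrix has orthonormal rows. Its row space is spanned by $\mathcal U_j\cap(v')^\perp$ and $v$, so it contains $V_{j+1}$. Finally, $\|U_{j+1}-U\|_{\mathrm{Fr}}\le\eta_j+|v-v'|\le\eta_{j+1}$.

**Termination.** Suppose the loop stops with $j<k$. Then every exact matrix has norm below $2\tau$. By Lemma 12(1) and the hypothesis of the theorem, the residual of $V_j$ for $F_j$ is below $\epsilon'$. If the loop stops with $j=k$, that residual is zero. In both cases
$$\|F(x)-F_j(P_{V_j}x)\|_2\le L\eta_j+\sqrt{\epsilon'}\le2\sqrt{\epsilon'},$$
and Lemma 7 gives error at most $\epsilon$.

Since $1/\eta_0=(kL/(\gamma\epsilon))^{O(k^2)}$, the sample bound follows. The loop takes time $O(kNd^2+kJd^3)$. ∎

Theorem 2 follows from Theorems 8 and 11. Theorem 5(1) follows from Lemma 10 and Theorem 11. In both cases we apply the structural statement with $\epsilon'$ in place of $\epsilon$.

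The algorithm can also be run with statistical queries. Each matrix entry is the mean of a function bounded by $b(d+1)$, and entrywise accuracy $\eta_0/d$ suffices. Step 3 needs only the masses of the cubes and the means of the clipped label times their indicators, to an accuracy independent of $d$. So $Cd^2$ queries of tolerance $1/(Cd^2)$ are enough.

## 5 Statistical Query Lower Bounds

Both parts of Theorem 3 use labels of the form
$$y=\phi(\lambda,x_1,\langle u,g\rangle)+\xi,$$
where $u\perp e_1$ is a unit vector, $\phi$ takes values in $[0,1]$, and $\xi\sim N(0,1/2)$. We let queries depend on $\lambda$, which only helps the learner.

Let $P_u$ be the law of $(\lambda,g,y)$. Let $P_0$ be the law obtained when $\langle u,g\rangle$ in the label is replaced by an independent standard Gaussian. The density of $P_u$ with respect to $P_0$ is $\rho_u=\rho(\langle u,g\rangle)$, where
$$\rho(t)=\frac{\exp(-(y-\phi(\lambda,x_1,t))^2)}{\mathbb E_{t'\sim N(0,1)}\exp(-(y-\phi(\lambda,x_1,t'))^2)}\le e^{2|y|+1}.\tag{2}$$
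For fixed $(\lambda,x_1,y)$, the function $\rho$ has Gaussian mean $1$. By (2), $\mathbb E_0(\rho_u-1)^2\le\chi$ for an absolute constant $\chi$.

The next lemma is the standard pairwise correlation argument [FGR+17, DKS17].

**Lemma 13.** *Let $c\le1/2$. Suppose that $|\mathbb E_0(\rho_u-1)(\rho_v-1)|\le\beta$ whenever $|\langle u,v\rangle|\le c$. Then learning to error $\epsilon<\frac14\mathbb E\,\mathrm{Var}_t\,\phi(\lambda,x_1,t)$ with tolerance $\sqrt{2\beta}$ requires $\Omega\big(\beta\,(e^{c^2(d-1)/4}-3)\big)$ queries.*

*Proof.* Random choice gives a family of $n_0=\lfloor e^{c^2(d-1)/4}\rfloor$ unit vectors orthogonal to $e_1$ whose pairwise inner products have modulus at most $c$. By the Hermite expansion in $t$, the targets of two such vectors have squared distance at least $\mathbb E\,\mathrm{Var}_t\,\phi$. So a fixed hypothesis is accurate for at most one of them.

For a query $\psi$, let $S$ be the set of $u$ in the family with $\mathbb E_u\psi-\mathbb E_0\psi>\sqrt{2\beta}$. By Cauchy–Schwarz,
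$$2\beta|S|^2\le\mathbb E_0\Big(\sum_{u\in S}(\rho_u-1)\Big)^2\le\chi|S|+\beta|S|^2 .$$
Thus $|S|\le\chi/\beta$. The same bound holds for deviations of the opposite sign.

Fix the learner's coins and answer its $r$ queries according to $P_0$. These answers are valid for all but $2r\chi/\beta$ members of the family. Averaging over the coins gives $0.9\,n_0\le1+2r\chi/\beta$. ∎

### 5.1 Finitely Many Scales

For a single scale, links with the following property were constructed in [DPLB24], also by moving level sets. We write $\mathrm{He}_l$ for the Hermite polynomials.

**Lemma 14.** *For any $\lambda_1,\dots,\lambda_m>0$ and any $\ell\ge1$, there is a nonconstant Lipschitz $f:\mathbb R\to[0,1]$ such that*
$$\mathbb E_{t\sim N(0,1)}\big[T(f(\lambda_it))\,\mathrm{He}_l(t)\big]=0$$
*for all $i\le m$, all $1\le l\le\ell$ and all bounded measurable $T$.*

*Proof.* Let the coordinates of $\psi:\mathbb R\to\mathbb R^M$ form a basis of the span of the functions $\mathrm{He}_l(z/\lambda_i)e^{-z^2/(2\lambda_i^2)}$. Then $\int\psi=0$, so no nontrivial linear combination of the coordinates is nonnegative everywhere. Hence $0$ is interior to the convex hull of $\psi(\mathbb R)$.

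It follows that $0$ is interior to the hull of finitely many vectors $\psi(a_1),\dots,\psi(a_J)$, with the $a_r$ distinct. These vectors span $\mathbb R^M$, and $\sum_rc_r\psi(a_r)=0$ for some strictly positive $c_r$.

For $b\in\mathbb R^J$, define
$$G(b)=\sum_r\int_{a_r-b_r}^{a_r+b_r}\psi(z)\,dz .$$
Then $G(0)=0$. The derivative of $G$ at $0$ is onto, and its kernel contains $c=(c_r)$. By the implicit function theorem there is a smooth curve $b(s)$ with $b(0)=0$, $b'(0)=c$ and $G(b(s))=0$. Choose $s_0>0$ so small that $b_r'\ge c_r/2$ on $[0,s_0]$ and the intervals $[a_r-b_r(s_0),a_r+b_r(s_0)]$ are disjoint.

Set $f(a_r\pm b_r(s))=1-s/s_0$ for $s\in[0,s_0]$, and set $f=0$ elsewhere. This function is Lipschitz and nonconstant. For $v\in[0,1)$, the integral of $\psi$ over $\{f>v\}$ equals $G(b((1-v)s_0))=0$. For other $v$, this set is empty or all of $\mathbb R$, and the integral again vanishes. So the pushforward of $\psi(z)\,dz$ under $f$ is zero, which is the claim. ∎

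*Proof of Theorem 3(1).* Take $f$ from Lemma 14 for the support of $\nu$ and $\ell=8K$. Let $\phi=f(\lambda t)$. Its variance in $t$ is positive and does not depend on $d$, and this fixes $\epsilon$.

For fixed $(\lambda,y)$, the function $\rho(t)$ is a bounded function of $f(\lambda t)$. Its Hermite coefficients of degrees $1,\dots,\ell$ therefore vanish, and
$$|\mathbb E_0(\rho_u-1)(\rho_v-1)|\le\chi\,|\langle u,v\rangle|^{\ell+1}.$$
Apply Lemma 13 with $c=d^{-1/4}$ and $\beta=\chi d^{-(8K+1)/4}$. For large $d$ we have $\sqrt{2\beta}\le d^{-K}$. ∎

*Proof of Corollary 4.* If the support is finite, Theorem 3(1) excludes every fixed exponent. If it is infinite, choose $A$ so that $[1/A,A]$ contains it. For each $m$, small neighborhoods of $m$ support points show that $\nu$ is $(m,\delta,A)$-spread for some $\delta>0$. Now apply the SQ form of Theorem 2 from Section 4.2. ∎

### 5.2 Exponential Dependence on the Lipschitz Constant

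Periodic links are a familiar source of hardness [SVWX17, Sha18]. Small scales would reveal such a link, so we add a gate that is rarely open at small scales.

*Proof of Theorem 3(2).* Let $G(z)=\min(1,\max(0,z-1))$ and
$$f(z_1,z_2)=G(z_1)\,\frac{1+\cos Lz_2}2 .$$
This link is $L$-Lipschitz for $L\ge2$. Put $\phi=f(x_1,\lambda t)$ and $\omega=L\lambda$. Since $\mathrm{Var}(\cos\omega t)=(1-e^{-\omega^2})^2/2$,
$$\mathbb E\,\mathrm{Var}_t\,\phi\ge\tfrac18\,\mathbb E\big[G(x_1)^2(1-e^{-4\lambda^2})^2\big]>0 .$$
This lower bound depends only on $\nu$, and it fixes $\epsilon$.

Fix $(\lambda,x_1,y)$ and let $c=\langle u,v\rangle\in[-1/2,1/2]$. If $x_1\le1$, then $\rho\equiv1$. Otherwise write $\rho(t)=\sum_la_le^{il\omega t}$, where $|a_l|\le e^{2|y|+1}$ by (2). The conditional covariance of $\rho_u$ and $\rho_v$ is
$$\sum_{l,l'\ne0}a_la_{l'}\Big(e^{-\omega^2(l^2+l'^2+2cll')/2}-e^{-\omega^2(l^2+l'^2)/2}\Big).$$
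Each bracket has modulus at most $e^{-\omega^2(l^2+l'^2)/4}$. For $\omega\ge1$ the covariance is therefore $O(e^{4|y|}e^{-\omega^2/2})$. For $\omega<1$ the same bound follows directly from (2).

Now $\mathbb E_0[e^{4|y|}\mid\lambda,x_1]=O(1)$ and $\Pr[x_1>1\mid\lambda]\le e^{-1/(2\lambda^2)}$. Hence
$$|\mathbb E_0(\rho_u-1)(\rho_v-1)|\le O(1)\cdot\sup_{\lambda>0}\,e^{-1/(2\lambda^2)-L^2\lambda^2/2}=O(e^{-L}).$$
Lemma 13 with $c=1/2$ completes the proof. ∎

## 6 A Single Index with Arbitrary Directions

In this section we prove Theorem 5(2). Without rotational invariance, second moments are no longer reliable. We use instead the first place where the link moves away from $f(0)$. The random scale lets us compare $|\langle u,\theta\rangle|$ with a threshold of our choice.

*Proof of Theorem 5(2).* Write $F(x)=f(\langle u,x\rangle)$. Multiplying $t$ and $\theta$ by a common random sign preserves $x$ and all the assumptions. The learner can generate the resulting pair as $\pm(|x|,x/|x|)$, so we may assume that it sees $(t,\theta)$. Averaging the final hypothesis over this sign does not increase its error.

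Put $z=\langle u,\theta\rangle$ and $a=|z|$. For a small absolute constant $c_0$, let
$$\eta=c_0\sqrt\epsilon,\qquad\omega=(\eta/L)^3,\qquad\zeta=1/\lceil\omega^{-5}\rceil .$$
The numbers $c,v,s_0,s_1$ below come from grids of size $\mathrm{poly}(L/\epsilon)$. The algorithm tries all choices and selects a hypothesis on fresh samples. It suffices to analyze the correct choice.

**Finding an edge of the link.** Choose $c$ with $|c-f(0)|\le\eta/2$. If $|f-c|\le2\eta$ on $[-1,1]$, the constant $c$ is accurate. Otherwise, for $v\in[\eta,2\eta]$, let
$$s(v)=\min\{|s|:|f(s)-c|\ge v\}\in[\eta/(2L),1].$$
This function is nondecreasing. So among the grid points $\eta,\eta+\eta\zeta,\dots,2\eta-\eta\zeta$, some $v$ has $s(v+\eta\zeta)\le s(v)+\zeta$. Let $s_0\ge\eta/(4L)$ be $s(v)$ rounded down to a multiple of $\zeta$.

For $r\le1$, let $E_r$ be the event that $|t|\le r$ and $|y-c|>v$. With $\gamma=\eta\zeta/(2L)$,
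$$\Pr[E_r\mid\theta]=0\ \text{ if }ra\le s_0,\qquad\Pr[E_r\mid\theta]\ge\gamma\ \text{ if }ra\ge s_0+2\zeta .\tag{3}$$
The second bound holds because $|f-c|>v$ on an interval of length $\eta\zeta/L$ inside $[-s(v+\eta\zeta),s(v+\eta\zeta)]$.

**Learning the magnitude.** Let $X$ be a matrix of Frobenius norm at most $1$, and put $b=\theta^\top X\theta$. Define
$$Y=\begin{cases}\mathbf 1[E_{s_0/\sqrt b}]-\gamma/2,&b\ge s_0^2,\\ \mathbf 1[E_1],&b<s_0^2,\end{cases}\qquad\mathrm{err}=\big|\max(a^2,s_0^2)-\max(b,s_0^2)\big| .$$
Let $\alpha=(1+2\zeta/s_0)^2-1$. We claim that
$$\mathbb E[Y\mid\theta]\,(a^2-b)\ge\tfrac\gamma2(\mathrm{err}-2\alpha).\tag{4}$$
This follows from (3) by cases.

- If $b\ge s_0^2$, the mean of $Y$ is $-\gamma/2$ when $a^2\le b$, and at least $\gamma/2$ when $a^2\ge(1+\alpha)b$. In between, the mean is at least $-\gamma/2$ and $\mathrm{err}=a^2-b\le\alpha$.
- If $b<s_0^2$ and $a\le s_0$, then both the mean and $\mathrm{err}$ vanish.
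- If $b<s_0^2$ and $a>s_0$, then $a^2-b\ge\mathrm{err}$ and the mean is nonnegative. The mean is at least $\gamma$ unless $\mathrm{err}\le\alpha$.

Start from $X=0$. On each of $N$ fresh samples, add $Y\theta\theta^\top/\sqrt N$ to $X$ and project onto the Frobenius unit ball. The regret bound for projected gradient descent [Zin03], with comparator $uu^\top$, gives $\sum_iY_i(a_i^2-b_i)\le\sqrt N$.

By (4), a uniformly random iterate has expected $\mathrm{err}$ at most $2\alpha+2/(\gamma\sqrt N)$. For $N=\mathrm{poly}(L/\epsilon)$, it satisfies $\mathbb E_\theta\,\mathrm{err}=O(\zeta/s_0)$ with probability $0.99$.

Let $\hat a=\sqrt{\max(b,s_0^2)}\le1$ for this iterate. Call $\theta$ *good* if $|\hat a-\max(a,s_0)|\le\omega$. This difference is at most $\mathrm{err}/s_0$, so by Markov's inequality $\theta$ is good except with probability $O(\omega^2)$.

**Learning the sign.** Let $f_o(s)=(f(s)-f(-s))/2$. Let $s_1$ be the least multiple of $\omega$ in $[0,1]$ with $|f_o(s_1)|\ge3\eta$, and let $\Theta=\{\theta:\hat a\ge s_1+\omega\}$. If no such $s_1$ exists, let $\Theta$ be empty and $\hat u=0$.

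Otherwise $s_1>s_0$, since $|f_o|\le2\eta$ on $[0,s_0]$. For $\theta\in\Theta$, define
$$Y'=\frac{\hat a^2}\omega\,y\,\mathrm{sgn}(t)\,\mathbf 1\big[s_1\le|t|\hat a\le s_1+\omega\big],\qquad\text{so that}\qquad\mathbb E[Y'\mid\theta]=\frac{\hat a}\omega\int_{s_1}^{s_1+\omega}f_o(sz/\hat a)\,ds .$$
This mean is bounded by $1$. For good $\theta\in\Theta$ we have $a\ge s_1$ and $|\hat a-a|\le\omega$, so the mean is within $3L\omega$ of $f_o(s_1)z$.

Run least squares over the unit ball on the samples with $\theta\in\Theta$. Since $|Y'|\le1/\omega$, $\mathrm{poly}(1/\omega)$ samples give excess loss $\omega^2$ with probability $0.99$. The resulting vector $\hat u$ satisfies
$$\mathbb E\big[\mathbf 1_\Theta\,(\langle\hat u,\theta\rangle-f_o(s_1)z)^2\big]=O(L^2\omega^2).$$
For good $\theta\in\Theta$ we have $|f_o(s_1)z|=\Omega(\eta^2/L)$. So the set of good $\theta\in\Theta$ on which $\langle\hat u,\theta\rangle$ and $f_o(s_1)z$ have different signs has probability $O(L^4\omega^2/\eta^4)=O(\eta^2)$.

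**Fitting the link.** Let $\hat z=t\,\hat a\,\mathrm{sgn}\langle\hat u,\theta\rangle$, with $\mathrm{sgn}\,0=1$. Let $e=\mathrm{sgn}f_o(s_1)$, or $e=1$ if $s_1$ does not exist. Outside the exceptional sets above, $|f(e\hat z)-f(tz)|=O(\eta)$ in each of three cases.

- If $\theta\in\Theta$, then $|e\hat z-tz|\le\omega$.
- If $\theta\notin\Theta$ and $a\ge s_0$, then $e\hat z$ is within $\omega$ of $tz$ or of $-tz$. By the choice of $s_1$, $|f_o(tz)|\le3\eta+O(L\omega)$.
- If $a<s_0$, then both $f(e\hat z)$ and $f(tz)$ are within $2\eta+L\omega$ of $c$.

Hence $\mathbb E(F(x)-f(e\hat z))^2=O(\eta^2)$. Lemma 7, applied to the single coordinate $\hat z$, gives error $O(\eta^2)$. This is at most $\epsilon/2$ when $c_0$ is small, and selecting among the grid choices loses at most another $\epsilon/2$. ∎
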